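\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}

\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{A Corrected Noise Guarantee for Robust Projection based Anomaly Extraction (RPE), with a Short Proof}
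\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The main theorem of Rahmani, Deoras and Callot on the RPE algorithm asserts that, in Gaussian noise, its closed-form robust projection is unbiased and has variance below the noise level. This paper shows that both conclusions are false as stated, so the printed theorem cannot be proved at full strength. We prove a corrected theorem instead. Under weaker hypotheses than the original ones, the bias and the excess variance obey explicit bounds which do not depend on the scale of the anomalies. The corrupted time-stamps are identified under a corrected signal-to-noise condition whose constant is optimal. The proof is short: it splits the noise into its components inside and orthogonal to the subspace, and then uses the triangle inequality and a union bound.
\end{abstract}

\section{Introduction}
A window of a structured time-series often lies near a low dimensional subspace, apart from a few corrupted time-stamps. The RPE algorithm \cite{rpe} fits the window by least squares, rejects the time-stamps with the largest residuals, and fits again. A guarantee for this step has to answer two questions:
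\\
\textbf{(a)} Are all the corrupted time-stamps rejected?
\\
\textbf{(b)} What are the bias and the variance of the second fit?

Theorem 4 of \cite{rpe}, the main theorem of that paper, states an answer to (b), and its proof addresses (a). Both answers need correction. What we prove is therefore a repaired statement, and we give a counterexample for each conclusion that we change. The contributions are the following.
\\
$\bullet$ A deterministic lemma, proved in a few lines, settles (a) and reduces (b) to the independence of two orthogonal Gaussian components. The symmetrization, Hoeffding's inequality and the basis of the complementary subspace used in \cite{rpe} are not needed.
\\
$\bullet$ The answer to (b) covers every instance admitted in \cite{rpe}, including anomalies of unequal size. It needs no lower bound on the signal-to-noise ratio, and the failure probability is $\delta$ in place of $2\delta$.
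\\
$\bullet$ Explicit examples refute the original conclusions. They also show that the constant in our answer to (a) is optimal and that our bias bound has the right order in the window size.

\subsection{Definitions and notation}
We keep the notation of \cite{rpe}. The matrix $\bU\in\mathbb{R}^{M_1\times r}$ has orthonormal columns and rows $\bu_i^T$. We write $\bx(i)$ for an entry of $\bx$, and $\bU_{\calI}$, $\bx_{\calI}$ for restrictions to the rows in $\calI$. Logarithms are natural. The observed window is
$$
\bx=\bU\ba+\bs+\bn ,
$$
where $\bn$ is noise and, unless stated otherwise, $\ba$ and $\bs$ are fixed. The support $\calI_s$ of $\bs$ has $m\ge 1$ elements. Algorithm \ref{alg:proj} defines the residuals $\hat\be$, the rejected set $\calI_c$, the retained set $\calI$ and the estimate $\hat\ba$. Its parameter $n_s$ satisfies $m\le n_s<M_1$.

\begin{definition}
Set
$$
\rho=\max_i\|\bu_i\|_2^2,\qquad
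\tau=\min_{i\in\calI_s}|\bs(i)|,\qquad
\bar m=\frac{\|\bs\|_1}{\tau},\qquad
\alpha=1-2\rho\bar m .
$$
Let $\lambda>0$ be the least eigenvalue occurring among the invertible matrices $\bU_{\mathcal J}^T\bU_{\mathcal J}$ with $|\mathcal J|=M_1-n_s$. When $\alpha>0$, set
$$
K=\frac{\sqrt\rho}{\lambda}\left(n_s+\frac{2\bar m}{\alpha}\right).
$$
\end{definition}

\noindent
In terms of the coherence used in \cite{rpe}, $\rho=r\mu^2(\bU)$. For anomalies of equal magnitude, $\bar m=m$ and the condition $\alpha>0$ reads $\mu^2(\bU)<1/(2rm)$. Rescaling $\bs$ changes neither $\alpha$ nor $K$. Since $\bU_{\mathcal J}^T\bU_{\mathcal J}=\bI-\sum_{i\notin\mathcal J}\bu_i\bu_i^T$, we have
\begin{equation}
\lambda\ge 1-\rho\, n_s . \label{eq:lambda}
\end{equation}

\begin{algorithm}
\caption{The projection step of RPE \cite[Algorithm 2]{rpe}}
\label{alg:proj}
\textbf{Input:} $\bU$, $\bx$ and $n_s$.

\textbf{1.} Compute $\hat\be=|\bx-\bU\bU^T\bx|$, with absolute values taken entrywise.

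\textbf{2.} Let $\calI_c$ index the $n_s$ largest entries of $\hat\be$, with ties broken by index. Let $\calI$ be its complement.

\textbf{Output:} $\hat\ba=(\bU_{\calI}^T\bU_{\calI})^{-1}\bU_{\calI}^T\bx_{\calI}$.
\end{algorithm}

\section{Related Work}
We know of no other proof or correction of \cite[Theorem 4]{rpe}. The ingredients of our argument are standard, and they come from the two areas below.

\subsection{Thresholding for sparse recovery}
Annihilating the subspace turns the search for corruptions into a sparse recovery problem \cite{candes}. The closest result to our answer to (a) is that of Ben-Haim, Eldar and Elad \cite[Theorem 4]{benhaim}. It shows that thresholding finds a support of known size when the smallest coefficient exceeds a coherence term plus twice a bound on the noise. Part (i) of Lemma \ref{lm:main} is this thresholding argument applied to $\bI-\bU\bU^T$, and we claim no novelty for it. Identifying the support does not answer (b), however, because RPE also rejects clean time-stamps, and the noise determines which ones.

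\subsection{Least squares after outlier removal}
Refitting after trimming the residuals of a preliminary fit was studied asymptotically in \cite{ruppert,johansen}. Algorithm \ref{alg:proj} coincides with the first two fits of the iterative method \textsc{Torrent}-FC \cite{bhatia}. Chen and Bien \cite{chen} showed that treating the retained set as fixed can invalidate inference. The stability of least squares under the removal of arbitrary rows is analyzed for random designs in \cite{azar}.

We borrow three classical devices. Identity (\ref{eq:delete}) is a form of the case-deletion formula \cite{cook}. Writing an equivariant estimator as least squares plus an independent function of the residuals is the basis of the ``Monte Carlo swindle'' \cite{holland}. Deducing unbiasedness from a sign symmetry goes back at least to \cite{kakwani}. Our contribution is to combine them with thresholding so as to bound the moments of RPE whether or not the anomalies are found.

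\section{Motivation: the problem with the original guarantee}
\label{sec:motivation}
The noise model of \cite{rpe}, with $\sigma_n>0$ and $0<\delta<1$, is
\begin{equation}
\bn\sim\calN(\mathbf 0,\sigma_n^2\bI),\qquad \PP\big[|\bn(i)|>\eta\big]<\delta/M_1 . \label{eq:noise}
\end{equation}
Theorem 4 of that paper assumes (\ref{eq:noise}), anomalies of equal magnitude, $n_s>m$, that any $n_s$ rows of $\bU$ have rank $r$, and
$$
\mu^2(\bU)\left(1+\frac{\eta}{m\tau}\sqrt{\frac{M_1\log(1/\delta)}{2}}\right)\le\frac{1}{2rm}.
$$
This inequality, and its version for unequal magnitudes in the appendix of \cite{rpe}, both rearrange to
\begin{equation}
\alpha\tau\ge 2\theta\eta,\qquad\text{where}\quad \theta=\rho\sqrt{M_1\log(1/\delta)/2}. \label{eq:original}
\end{equation}
In particular, they imply $\alpha>0$. The stated conclusion is that, with probability at least $1-2\delta$, $\hat\ba$ is unbiased and each $\hat\ba(i)$ has variance below $\sigma_n$. The argument given for it aims at the separation property
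\begin{equation}
\min_{i\in\calI_s}\hat\be(i)>\max_{i\notin\calI_s}\hat\be(i), \label{eq:sep}
\end{equation}
and it has two gaps.
\\
$\bullet$ It bounds the coefficient of every noise entry in the $i^{\text{th}}$ residual by $\rho$. The coefficient of $\bn(i)$ itself is $1-\|\bu_i\|_2^2$, which is close to $1$ for an incoherent subspace.
\\
$\bullet$ It stops at (\ref{eq:sep}). When $n_s>m$, the set $\calI$ still depends on $\bn$, so the usual moment formulas for least squares do not apply.

Section \ref{sec:examples} shows that neither gap can be filled.

\section{Proposed Approach}
Write the noise as
$$
\bn=\bU\bU^T\bn+\bw,\qquad \bw=(\bI-\bU\bU^T)\bn .
$$
The first component is invisible to the rejection step and passes through the second fit unchanged. The second component satisfies $\bU^T\bw=\mathbf 0$, so its effect on the fit can be computed from the few rejected rows. As for the anomalies, either they are all rejected or they are small enough to be bounded in terms of $\bw$.

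\begin{remark}
As in \cite{rpe}, the inverse in Algorithm \ref{alg:proj} is assumed to exist. This follows from the rank hypothesis of \cite{rpe} when $n_s\le M_1/2$, and it is automatic when $\rho\, n_s<1$. We use no other rank assumption.
\end{remark}

\subsection{A deterministic bound for the projection step}

\begin{lemma}
\label{lm:main}
Suppose $\alpha>0$, and let $\bn$ be any vector.
\\
(i) If $\alpha\tau>2\|\bw\|_\infty$, then (\ref{eq:sep}) holds and $\calI_s\subseteq\calI_c$.
\\
(ii) The vector $\bd=\hat\ba-\ba-\bU^T\bn$ depends on $\bn$ only through $\bw$, and $\|\bd\|_2\le K\|\bw\|_\infty$.
\end{lemma}

\noindent
Setting $\bn=\mathbf 0$ gives the noiseless guarantee of \cite[Lemma 2 and Corollary 3]{rpe}, with a strict hypothesis.

\begin{corollary}
If $\bn=\mathbf 0$ and $\alpha>0$, then (\ref{eq:sep}) holds and $\hat\ba=\ba$.
\end{corollary}

\noindent
The boundary case $\alpha=0$, which is allowed in \cite{rpe}, has to be excluded. If $M_1=2m$, $\bU$ is a constant unit vector and every anomaly equals $\tau$, then $\alpha=0$ and all the residuals equal $\tau/2$.

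\subsection{The guarantee in Gaussian noise}

\begin{theorem}
\label{thm:main}
Assume (\ref{eq:noise}) and $\alpha>0$. The event $\calE=\{\|\bw\|_\infty<\eta\}$ has probability greater than $1-\delta$, and the following hold.
\\
(i) If $\alpha\tau\ge 2\eta$, then on $\calE$ the separation (\ref{eq:sep}) holds and every corrupted time-stamp is rejected.
\\
(ii) For every value of $\tau$ and every $i$,
\begin{equation}
\big\|\EE[\hat\ba\mid\calE]-\ba\big\|_2\le K\eta,\qquad
\sigma_n^2\le\Var\big(\hat\ba(i)\mid\calE\big)\le\sigma_n^2+K^2\eta^2 . \label{eq:moments}
\end{equation}
The same bounds hold without conditioning if $\eta$ is replaced by $\sigma_n\sqrt{2\log(2eM_1)}$.
\\
(iii) If $\bs$ is multiplied by a fair random sign independent of $\bn$, then $\EE[\hat\ba]=\EE[\hat\ba\mid\calE]=\ba$.
\\
(iv) If $n_s=m$ and $\alpha\tau\ge2\eta$, then $\EE[\hat\ba\mid\calE]=\ba$ also for fixed $\bs$.
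\end{theorem}

\noindent
Part (ii) replaces the conclusion of \cite[Theorem 4]{rpe}, and it applies whenever (\ref{eq:original}) holds. For anomalies of equal magnitude and $\rho\, n_s\le 1/4$, we have $\alpha\ge1/2$ and, by (\ref{eq:lambda}), $\lambda\ge3/4$. Hence $K\le 7n_s\sqrt\rho$. If moreover $\rho=O(r/M_1)$, then the unconditional squared bias and excess variance are both
$$
O\!\left(\sigma_n^2\,\frac{n_s^2\, r\log M_1}{M_1}\right),
$$
uniformly in $\tau$. For fixed $r$ and $n_s$, zero bias and variance $\sigma_n^2$ are thus recovered in the limit of long windows.

\begin{remark}
When $\theta\ge1$, condition (\ref{eq:original}) implies $\alpha\tau\ge2\eta$, so part (i) proves the separation claim of \cite{rpe} in full. Since $\rho\ge r/M_1$, this is the case whenever $r^2\log(1/\delta)\ge2M_1$. With the window size $M_1=30$ used in \cite{rpe}, it suffices that $r\ge4$ and $\delta\le0.02$. For small $\theta$ the claim can fail, as shown below. We do not determine the exact range of $\theta<1$ in which it survives.
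\end{remark}

\section{Analytical Examples}
\label{sec:examples}

\subsection{Bias and variance}
The original statement does not specify how a claim about moments holds ``with probability at least $1-2\delta$''. The first example covers both the unconditional moments and the moments conditional on any event of that probability.

\begin{proposition}
\label{pr:moments}
Fix $0<q<1/\sqrt5$ and let $p=\sqrt{(1-2q^2)/3}$. Take $\bU=(p,p,p,q,q)^T$, $\bs=(\tau,0,0,0,0)^T$, $n_s=4$ and $\delta=0.01$, and fix $\sigma_n,\eta$ as in (\ref{eq:noise}). For all sufficiently large $\tau$, the hypotheses of \cite[Theorem 4]{rpe} hold, and every event $\calF$ with $\PP[\calF]\ge1-2\delta$ satisfies
$$
\EE[\hat\ba\mid\calF]-\ba\ge 0.4\,\sigma_n/q,\qquad
\Var(\hat\ba\mid\calF)\ge0.2\,\sigma_n^2/q^2>\sigma_n^2 .
$$
\end{proposition}

\noindent
Taking $\sigma_n=1$ refutes the variance claim whether its bound is read as $\sigma_n$ or as $\sigma_n^2$. Here $\lambda=q^2$, so letting $q\to0$ also shows that $K$ must depend on $\lambda$.

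\subsection{A constant background}
The failures persist for the most incoherent subspace.

\begin{proposition}
\label{pr:constant}
Let $\bU=M_1^{-1/2}(1,\dots,1)^T$ with $M_1\ge3$, and let $\sigma_n=1$.
\\
(i) For $\bs=(\tau,0,\dots,0)^T$ and $n_s=2$,
$$
\lim_{\tau\to\infty}\EE[\hat\ba-\ba]\sim\sqrt{2\log M_1/M_1}\qquad\text{as } M_1\to\infty .
$$
(ii) Fix $1<c<2$ and $0<\delta<1/2$. Take $\eta=\sqrt{2\log(2M_1/\delta)}$, $m=\lfloor M_1/\log M_1\rfloor$ and $n_s=m+1$, and let every anomaly equal $\tau=c\eta/\alpha$. The hypotheses of \cite[Theorem 4]{rpe} hold for large $M_1$, but $\PP[\calI_s\subseteq\calI_c]\to0$.
\end{proposition}

\noindent
In (i), $K\sim4/\sqrt{M_1}$, so the unconditional bias bound of Theorem \ref{thm:main} is attained up to a factor $4+o(1)$. Part (ii) refutes the original separation claim. It also shows that the constant $2$ in the condition $\alpha\tau\ge2\eta$ cannot be lowered.

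\section{Conclusion}
The projection step of RPE is biased in general, and its variance is never below $\sigma_n^2$. The qualitative message of \cite{rpe} is nevertheless correct: for an incoherent subspace, the error is controlled by the noise, whatever the scale of the anomalies. Splitting the noise along the subspace gives a short proof of this fact with explicit constants.

\newpage
\subsection*{Proofs of the theoretical results}

\noindent\textbf{Proof of Lemma \ref{lm:main}}\\
(i) We have $\hat\be=|\bs-\bU\bU^T\bs+\bw|$ and $|\bu_i^T\bu_j|\le\rho$. Therefore $\hat\be(i)$ differs from $|\bs(i)|$ by at most $\beta=\rho\bar m\tau+\|\bw\|_\infty$. It is thus at least $\tau-\beta$ on $\calI_s$ and at most $\beta$ elsewhere. The hypothesis says exactly that $\tau-\beta>\beta$. This gives (\ref{eq:sep}), and $\calI_s\subseteq\calI_c$ follows from $n_s\ge m$.

(ii) Substitute $\bx=\bU(\ba+\bU^T\bn)+\bs+\bw$ into the formula for $\hat\ba$. Since $\sum_i\bw(i)\bu_i=\bU^T\bw=\mathbf 0$,
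\begin{equation}
\bd=(\bU_{\calI}^T\bU_{\calI})^{-1}\Big(\sum_{i\in\calI}\bs(i)\bu_i-\sum_{i\in\calI_c}\bw(i)\bu_i\Big). \label{eq:delete}
\end{equation}
The sets $\calI$ and $\calI_c$ are determined by $\hat\be$, so $\bd$ depends on $\bn$ only through $\bw$. By (i), the first sum vanishes unless $\tau\le2\|\bw\|_\infty/\alpha$, and its norm is always at most $\sqrt\rho\,\bar m\tau$. The second sum has norm at most $\sqrt\rho\,n_s\|\bw\|_\infty$, and the inverse has norm at most $1/\lambda$. Hence $\|\bd\|_2\le K\|\bw\|_\infty$. \hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:main}}\\
Each $\bw(i)$ is a centered Gaussian with variance $\sigma_n^2(1-\|\bu_i\|_2^2)\le\sigma_n^2$. A union bound and (\ref{eq:noise}) give $\PP[\calE]>1-\delta$. Part (i) now follows from Lemma \ref{lm:main}(i).

(ii) The vectors $\bU^T\bn\sim\calN(\mathbf 0,\sigma_n^2\bI)$ and $\bw$ are jointly Gaussian and uncorrelated, hence independent. Both $\bd$ and $\calE$ are determined by $\bw$, and $\hat\ba=\ba+\bU^T\bn+\bd$. So, with or without conditioning on $\calE$,
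$$
\EE[\hat\ba]-\ba=\EE[\bd],\qquad \Var\big(\hat\ba(i)\big)=\sigma_n^2+\Var\big(\bd(i)\big).
$$
Both $\|\EE[\bd]\|_2^2$ and $\Var(\bd(i))$ are at most $\EE\|\bd\|_2^2\le K^2\,\EE\|\bw\|_\infty^2$. Conditional on $\calE$, the last expectation is at most $\eta^2$. Without conditioning,
$$
\EE\|\bw\|_\infty^2\le\int_0^\infty\min\big\{1,\,2M_1e^{-t/(2\sigma_n^2)}\big\}\,dt=2\sigma_n^2\log(2eM_1).
$$

(iii) The map $(\bs,\bn)\mapsto(-\bs,-\bn)$ preserves the joint law, $\hat\be$ and $\calE$. It negates the error $\hat\ba-\ba=(\bU_{\calI}^T\bU_{\calI})^{-1}\bU_{\calI}^T(\bs+\bn)_{\calI}$, which is integrable by (ii).

(iv) By (i), $\calI_c=\calI_s$ on $\calE$, so there the error is a fixed linear function of $\bn$. Its conditional mean is zero because $\bn\mapsto-\bn$ preserves $\calE$ and the law of $\bn$. \hfill$\square$

\medskip
\noindent\textbf{Proof of Proposition \ref{pr:moments}}\\
Here $r=m=1$, $p>q$, $\rho=p^2<1/3$ and $\alpha>1/3$. Every row of $\bU$ is non-zero and (\ref{eq:original}) holds for large $\tau$, so the hypotheses are met.

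Fix $\bn$ and let $\tau\to\infty$. Then $\hat\be/\tau\to(1-p^2,p^2,p^2,pq,pq)^T$, so the single retained index is eventually $4$ or $5$. For these two indices, eventually $\hat\be(j)=\tau pq-\bw(j)$, and $\bw(4)-\bw(5)=\bn(4)-\bn(5)$. The one with the larger noise is therefore retained, and
$$
Y_\tau:=\frac{q(\hat\ba-\ba)}{\sigma_n}\longrightarrow Z:=\frac{\max\{\bn(4),\bn(5)\}}{\sigma_n}.
$$
By Lemma \ref{lm:main}(ii), $|\hat\ba-\ba|\le(1+K)\|\bn\|_2$ with $K$ independent of $\tau$. Dominated convergence gives $Y_\tau\to Z$ in $L^2$.

The maximum $Z$ of two independent standard Gaussians has $\EE Z=1/\sqrt\pi$, $\EE Z^2=1$ and $\EE Z^4=3$. If $\PP[\calF]\ge0.98$, the Cauchy--Schwarz inequality gives $|\EE[Z1_{\calF^c}]|\le\sqrt{0.02}$ and $\EE[Z^21_{\calF^c}]\le\sqrt{0.06}$. Consequently
$$
0.42\le\EE[Z\mid\calF]\le0.73,\qquad \Var(Z\mid\calF)\ge0.75-0.73^2>0.21 .
$$
Finally, $\EE[(Y_\tau-Z)^2\mid\calF]\le\EE(Y_\tau-Z)^2/0.98\to0$ uniformly in $\calF$. For large $\tau$, the conditional mean and variance of $Y_\tau$ are thus at least $0.4$ and $0.2$ for all such $\calF$. \hfill$\square$

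\medskip
\noindent\textbf{Proof of Proposition \ref{pr:constant}}\\
We use the standard fact that the maximum of $N$ independent standard Gaussians, divided by $\sqrt{2\log N}$, tends to $1$ in probability and in mean.

(i) Fix $\bn$. For large $\tau$, the largest residual is $\hat\be(1)$, and $\hat\be(j)=\tau/M_1-\bw(j)$ for $j\ge2$. The second rejected index therefore minimizes $\bn(j)$ over $j\ge2$, and
$$
\hat\ba-\ba=\frac{\sqrt{M_1}}{M_1-2}\Big(\sum_{j\ge2}\bn(j)-\min_{j\ge2}\bn(j)\Big).
$$
Since $\alpha=1-2/M_1>0$, dominated convergence applies as in the previous proof. Taking expectations gives the claim.

(ii) The choice of $\eta$ satisfies (\ref{eq:noise}), and every row of $\bU$ is non-zero. We have $\alpha=1-2m/M_1\to1$ and $\theta=\sqrt{\log(1/\delta)/(2M_1)}\to0$, so (\ref{eq:original}) holds for large $M_1$.

The residuals are $\hat\be(i)=|\bs(i)+\bn(i)-b|$, where $b=(m\tau+\sum_j\bn(j))/M_1$ and $b/\eta\to0$ in probability. Since $\log m\sim\log M_1$, the corrupted index with the smallest noise has $\hat\be(i)/\eta\to c-1<1$ in probability. Split the clean indices into two nearly equal halves. In each half, the index with the largest noise has $\hat\be(j)/\eta\to1$ in probability. With probability tending to one, two clean residuals therefore exceed a corrupted one. In that case the $m+1$ rejected indices cannot include all of $\calI_s$. \hfill$\square$

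\end{document}
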